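# Optimal Signatures for Network Embeddings Learned via Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as node2vec represent the vertices of a network by vectors and score pairs of vertices by inner products. Davison and Austern (2023) showed that this can lose information about the generating model, and repaired the loss with a Krein inner product, in which some coordinates carry a negative sign. We determine how far their repair can be improved when the subsampling scheme, or the entire algorithm, may be chosen freely. We assume only that the learned scores converge, locally uniformly in the model parameters, to a function of the latent communities. On stochastic block models with at most $\kappa\ge4$ blocks, consistent link prediction from the limiting scores is possible if and only if there are at least $\kappa-1$ coordinates of each sign. This holds even if the decoder is told the true parameters. Fisher consistency requires exactly one further coordinate. With $m\le\kappa-2$ negative coordinates, the optimal worst-case error of a monotone link function is exactly $1/(m+2)$. For $\kappa\ge(m+2)^2$, arbitrary decoders improve on this by at most $1/(m+2)^2$. The main lower bounds are topological, and the upper bounds come from subsampling schemes trained with the cross-entropy loss.

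## 1 Introduction

A common way to make predictions about a network is to learn a vector $\omega_i$ for each vertex $i$, and then work with the scores $\langle\omega_i,\omega_j\rangle$. DeepWalk (Perozzi et al., 2014) and node2vec (Grover and Leskovec, 2016) learn such vectors by minimizing a loss over random subsamples of the network. The subsampling scheme is chosen by the user, and it affects what is learned (Veitch et al., 2019).

Davison and Austern (2023) found the large-sample limit of these scores on exchangeable graphs. They showed that under uniform vertex sampling, distinct two-block models can have the same limit. They also showed that this defect disappears when the inner product is replaced by the Krein inner product
$$B(\omega,\omega')=\langle\omega,\mathrm{diag}(I_{d_+},-I_{d_-})\,\omega'\rangle .$$
The pair $(d_+,d_-)$ is called the *signature*. In their results, the signature $(\kappa,\kappa)$ covers all models with $\kappa$ blocks.

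We ask whether a better algorithm could use fewer negative coordinates, or none. Our contributions are as follows.

a) We characterize the limits that subsampling schemes can produce on block models. They are exactly the maps from models to score matrices that are continuous and do not depend on how the blocks are labelled or subdivided.

b) We find the exact signatures needed for separating communities, for link prediction and for Fisher consistency. For the last of these, the signature $(\kappa,\kappa)$ can be improved by one coordinate and no more.

c) We find the optimal link prediction error with $m$ negative coordinates. The answer is exact for monotone link functions, and sharp to first order in $1/m$ for arbitrary decoders.

### 1.1 Motivation

The failure of one subsampling scheme does not show that negative coordinates are necessary. A scheme may depend on the graph in an arbitrary way, so it could steer the scores towards some positive semidefinite encoding of the model. Such encodings are plentiful, since any symmetric matrix becomes positive semidefinite when its diagonal is enlarged enough. The scores also need not be decoded by the sigmoid function used in training. This leads to three questions.

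- **Q1:** Which limits can be reached by changing the subsampling scheme?
- **Q2:** How many negative coordinates are needed when both the scheme and the decoder are optimal?
- **Q3:** How much accuracy is lost with fewer?

### 1.2 Overview of results

Call a method *stable* if its scores converge, locally uniformly in the model, to a deterministic function of the blocks of the two vertices. We begin with the simplest case of our lower bounds.

**Theorem 1.** *Let $0<q<p<1$. Take any method that uses the ordinary inner product, in any dimension, and is stable on models with at most four blocks. Then there is a model with four equal blocks, arranged in a $2\times2$ grid, such that:*

*i) horizontally adjacent blocks have connection probability $p$, and vertically adjacent blocks have connection probability $q$, up to the sparsity factor;*

*ii) the limiting score matrix is unchanged when the grid is transposed.*

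The embedding thus has a symmetry that the network lacks. Half of all vertex pairs are horizontal or vertical, and the limiting scores cannot tell which are which. For $p$ near 1 and $q$ near 0, every decoder has mean absolute error at least about $1/4$.

For models with at most $\kappa\ge4$ blocks, Theorem 9 answers Q2 as follows.

| Requirement | Achievable if and only if | Least $d_++d_-$ |
|---|---|---|
| Separating communities | $\max(d_+,d_-)\ge\kappa-1$ | $\kappa-1$ |
| Consistent link prediction | $\min(d_+,d_-)\ge\kappa-1$ | $2\kappa-2$ |
| Fisher consistency | $\min(d_+,d_-)\ge\kappa-1$ and $\max(d_+,d_-)\ge\kappa$ | $2\kappa-1$ |

Theorem 11 answers Q3. With a monotone link, the optimal worst-case error is $\frac12,\frac13,\dots,\frac1\kappa$ for $d_-=0,1,\dots,\kappa-2$, and it is zero from $d_-=\kappa-1$ onwards.

### 1.3 Related works

The closest works are Davison and Austern (2023) and Chuang and Chaintreau (2025). The latter describe exactly which block models share an inner product embedding under uniform vertex sampling. They leave other schemes open, and suggest the Krein inner product as a remedy. Davison et al. (2024) show that DeepWalk with one vector per vertex loses the communities of a disassortative planted partition. These results concern particular schemes. We know of no earlier lower bound on the signature that holds for all schemes and decoders.

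Another line of work asks which matrices a given similarity measure can represent (Okuno et al., 2019; Seshadhri et al., 2020; Chanpuriya et al., 2020; Peysakhovich et al., 2021; Rubin-Delanchy et al., 2022). Peysakhovich et al. note that Euclidean representations always exist when the diagonal is free. Representation arguments alone cannot give our bounds; see Remark 14.

Roddenberry et al. (2021) prove an axiomatic impossibility theorem for node embeddings, based on a monotonicity property that we do not assume. Srinivasan and Ribeiro (2020) study failures of link prediction caused by symmetries of the graph. In Theorem 1, the harmful symmetry is created by the method. Dym et al. (2024) use topology to rule out continuous canonicalization. Equivariant maps that create no new symmetry are called isovariant, and applying Borsuk–Ulam arguments to them goes back at least to Wasserman (1991).

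Our constructions borrow three standard tools. These are single linkage clustering, with its continuity and its relation to spanning trees (Gower and Ross, 1969; Carlsson and Mémoli, 2010); fitting block models in cut norm (Borgs et al., 2021); and controlling misclassified vertices through the sparsity of small vertex sets, as in Alon and Kahale (1997).

### 1.4 Notation and nomenclature

We write $[k]=\{1,\dots,k\}$, $J$ for an all-ones matrix, $e_a$ for a standard basis vector, and $\sigma(y)=(1+e^{-y})^{-1}$. For a $k\times k$ matrix $M$ and a map $g:[k']\to[k]$, let $M^g=(M_{g(a)g(b)})_{a,b\in[k']}$. For $n\times n$ matrices,
$$\|M\|_1=\frac1{n^2}\sum_{i,j}|M_{ij}|,\qquad \|M\|_\infty=\max_{i,j}|M_{ij}|,\qquad \|M\|_\square=\frac1{n^2}\max_{S,T\subseteq[n]}\Big|\sum_{i\in S,j\in T}M_{ij}\Big|.$$

A symmetric matrix has *signature at most* $(d_+,d_-)$ if it has at most $d_+$ positive and at most $d_-$ negative eigenvalues. We allow $d_\pm=\infty$. For finite $d_\pm$, these are exactly the matrices $(B(\omega_i,\omega_j))_{i,j}$. The property is preserved under limits and under $M\mapsto X^\top MX$.

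### 1.5 Outline of paper

Section 2 sets out the models, methods and tasks. Section 3 answers Q1, and Section 4 answers Q2 and Q3. Section 5 discusses the scope of the results. The proofs are in Appendices A–C.

## 2 Framework of analysis

### 2.1 Data generating process

Let $\Theta_k$ be the set of pairs $\theta=(\pi,P)$, where $\pi$ is a strictly positive probability vector on $[k]$ and $P$ is a symmetric $k\times k$ matrix with entries in $(0,1)$. We fix $\kappa$ and let $\Theta$ be the disjoint union of $\Theta_1,\dots,\Theta_\kappa$.

Under $\mathbb P_\theta$, the labels $c(1),\dots,c(n)$ are drawn independently from $\pi$. Given the labels, the simple graph $\mathcal G_n$ has adjacency matrix $A$, with
$$A_{ij}\sim\mathrm{Bernoulli}(\rho_nP_{c(i)c(j)})\quad\text{independently for }i<j.$$
The sparsity factor $\rho_n\in(0,1]$ is known and satisfies $n\rho_n/\log n\to\infty$.

Two blocks are *twins* if their rows of $P$ agree. A model $(\pi',P')$ *refines* $(\pi,P)$ via a surjection $g$ if $P'=P^g$ and $\pi$ is the image of $\pi'$ under $g$. Refinements relabel blocks and split them into twins, so they do not change the law of the graph.

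### 2.2 Assumptions on the embedding method

A *method* is any sequence of possibly randomized rules that turn $\mathcal G_n$ into a symmetric $n\times n$ score matrix $\widehat K$. It has signature at most $(d_+,d_-)$ if $\widehat K$ always does.

**Definition 2 (Stability).** Let $\Phi$ assign a symmetric $k\times k$ matrix to each $\theta\in\Theta_k$, for $k\le\kappa$. A method is *stable with limit $\Phi$* if, whenever $\theta_n\to\theta$ in some $\Theta_k$,
$$\|\widehat K-\Phi(\theta_n)^c\|_1\to0\quad\text{in }\mathbb P_{\theta_n}\text{-probability}.$$

For constant $\theta_n$, this is the form of convergence proved by Davison and Austern (2023). Stability asks that it hold uniformly on compact sets of parameters. No rate is required, and the loss and optimizer are unrestricted.

### 2.3 Assumptions on the sampling scheme

Our constructions use only methods of the kind studied by Davison and Austern. A subsampling scheme returns a random set $S(\mathcal G_n)$ of vertex pairs. The embedding vectors minimize
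$$\mathcal R_n(\omega)=\sum_{i\ne j}\mathbb P\big((i,j)\in S(\mathcal G_n)\mid\mathcal G_n\big)\,\ell\big(B(\omega_i,\omega_j),A_{ij}\big),\tag{1}$$
where $\ell(y,1)=-\log\sigma(y)$ and $\ell(y,0)=-\log\sigma(-y)$. The scores are $\widehat K_{ij}=B(\widehat\omega_i,\widehat\omega_j)$. We minimize over $\omega_i\in[-\xi_n,\xi_n]^{d_++d_-}$ with $\xi_n=\log(n\rho_n)$, so that the constraint does not depend on the model.

**Definition 3 (Regular schemes).** A scheme is *regular* if there are symmetric matrices $F^1(\theta),F^0(\theta)$, with positive entries that are continuous in $\theta$, for which the following holds. Whenever $\theta_n\to\theta=(\pi,P)$, we have under $\mathbb P_{\theta_n}$, uniformly over $i\neq j$,
$$n^2\,\mathbb P\big((i,j)\in S(\mathcal G_n)\mid\mathcal G_n\big)=(1+o_p(1))\Big\{\frac{A_{ij}F^1_{ab}(\theta)}{\rho_nP_{ab}}+\frac{(1-A_{ij})F^0_{ab}(\theta)}{1-\rho_nP_{ab}}\Big\},\tag{2}$$
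where $a=c(i)$ and $b=c(j)$.

This is a locally uniform version of the strong local convergence assumption of Davison and Austern. Uniform vertex sampling is regular when $\rho_n=1$. Their formulae for edge and random walk samplers also have the form (2) when $\rho_n$ converges.

### 2.4 Downstream tasks

We measure link prediction by how well the matrix $P^c$ can be recovered from the limiting scores. With $K=\Phi(\theta)$, define
$$\mathrm{err}(\Phi,\theta)=\liminf_{n\to\infty}\ \inf_D\ \mathbb E_\theta\|D(K^c)-P^c\|_1,\qquad \mathrm{err}^\uparrow(\Phi,\theta)=\inf_h\sum_{a,b}\pi_a\pi_b|h(K_{ab})-P_{ab}|.$$
Here $D$ ranges over all maps $\mathbb R^{n\times n}\to[0,1]^{n\times n}$, and $h$ over all nondecreasing maps $\mathbb R\to[0,1]$. Both may depend on the true $\theta$. The second quantity reflects the usual practice of reading a larger score as a likelier edge. Clearly $\mathrm{err}\le\mathrm{err}^\uparrow$.

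**Definition 4.** The limit $\Phi$ is

i) *separating* if, for every $\theta\in\Theta$, two rows of $\Phi(\theta)$ agree only when the blocks are twins;

ii) *link consistent* if $\mathrm{err}(\Phi,\theta)=0$ for every $\theta\in\Theta$;

iii) *Fisher consistent* if $P\mapsto\Phi(\pi,P)$ is injective for every $\pi$.

## 3 Limits attainable by subsampling

The population risk of a regular scheme is
$$\mathcal I_\theta[K]=\sum_{a,b}\pi_a\pi_b\big\{F^1_{ab}(\theta)\ell(K_{ab},1)+F^0_{ab}(\theta)\ell(K_{ab},0)\big\}.$$
Our first result adapts the convergence theorem of Davison and Austern to varying parameters.

**Proposition 5.** *Fix a regular scheme and a finite signature $(d_+,d_-)$. Suppose that for each $\theta\in\Theta$, the risk $\mathcal I_\theta$ has a unique minimizer $\Phi(\theta)$ among matrices of signature at most $(d_+,d_-)$. Then any choice of minimizers of (1) is stable with limit $\Phi$.*

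For the ordinary inner product in dimension at least $\kappa$, uniqueness follows from strict convexity on the positive semidefinite cone. So Theorem 1 applies to every regular scheme in dimension at least four.

**Definition 6.** A map $\Phi$ is *admissible* if it is continuous on each $\Theta_k$, and $\Phi(\theta')=\Phi(\theta)^g$ whenever $\theta'$ refines $\theta$ via $g$.

**Theorem 7.** *For any $\Phi$ and $(d_+,d_-)$, the following are equivalent.*

*a) $\Phi$ is the limit of a stable method of signature at most $(d_+,d_-)$.*

*b) $\Phi$ is admissible, and every $\Phi(\theta)$ has signature at most $(d_+,d_-)$.*

*c) For some regular scheme, the minimizers of (1) with signature $(\min(d_+,\kappa),\min(d_-,\kappa))$ are stable with limit $\Phi$.*

Both results are proved in Appendix A.

**Remark 8.** By Theorem 7, the choice of subsampling scheme can reproduce the limit of any stable algorithm. The scheme in the proof fits a block model by exhaustive search before it samples. Its purpose is to show that our bounds are sharp within the class (1).

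## 4 Lower bounds on the signature

### 4.1 Signatures needed for consistency

**Theorem 9.** *Let $\kappa\ge4$. There is a stable method of signature at most $(d_+,d_-)$ whose limit is*

*a) separating, if and only if $\max(d_+,d_-)\ge\kappa-1$;*

*b) link consistent, if and only if $\min(d_+,d_-)\ge\kappa-1$;*

*c) Fisher consistent, if and only if $\min(d_+,d_-)\ge\kappa-1$ and $\max(d_+,d_-)\ge\kappa$.*

*Whenever such a method exists, it can be taken to minimize (1) for a regular scheme.*

The proof is in Appendix B, and most of it concerns part b). A block can be split into two halves either assortatively or disassortatively, and each split adds one eigenvalue to the limit. A degree argument shows that a link consistent method must give these two eigenvalues opposite signs. Splitting repeatedly then produces $\kappa-1$ eigenvalues of either chosen sign.

**Remark 10.** Part b) is false for $\kappa=3$. In that case one negative coordinate is necessary, and signature $(3,1)$ is sufficient; see Appendix B.4.

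### 4.2 Optimal error with fewer negative coordinates

Define
$$\mathcal E(m,\kappa)=\inf_\Phi\sup_{\theta\in\Theta}\mathrm{err}(\Phi,\theta),$$
where the infimum is over limits of stable methods of signature at most $(\infty,m)$. Define $\mathcal E^\uparrow(m,\kappa)$ in the same way using $\mathrm{err}^\uparrow$. By Theorem 7, restricting to regular subsampling schemes changes neither quantity.

**Theorem 11.** *Let $m\ge0$. If $\kappa\ge m+2$, then*
$$\mathcal E^\uparrow(m,\kappa)=\frac1{m+2}.$$
*If $\kappa\ge(m+2)^2$, then*
$$\frac1{m+2}-\frac1{(m+2)^2}\le\mathcal E(m,\kappa)\le\frac1{m+2}.$$
*Moreover, $\mathcal E(m,\kappa)\ge1/(4m+4)$ whenever $\kappa\ge4m+4$.*

The proof is in Appendix C. The upper bound needs no smoothness or eigenvalue decay, and does not depend on $\kappa$. The method behind it reproduces $P$ exactly, up to an additive constant, outside a set of pairs of mass about $1/(m+2)$. On that set it raises the scores enough to remove all but $m$ negative eigenvalues.

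**Remark 12 (Other geometries).** For $m=0$, the lower bounds use only that $x^\top\widehat Kx\ge0$ when $\sum_ix_i=0$. They therefore also cover inner products with vertex biases, negative squared Euclidean distances, and negative hyperbolic distances. For this property of these similarities, see Okuno et al. (2019, Section 4).

**Remark 13 (Learned scores and nearby models).** Suppose the decoders $D_n$ are $L$-Lipschitz for $\|\cdot\|_1$, and let $\epsilon>0$. Then for all $\theta'=(\pi',P')$ in a neighbourhood of $\theta$, which depends only on $\Phi,\theta,L$ and $\epsilon$,
$$\liminf_n\ \mathbb E_{\theta'}\|D_n(\widehat K)-(P')^{c'}\|_1\ge\mathrm{err}(\Phi,\theta)-\epsilon,$$
where $c'$ denotes the labels under $\theta'$. To see this, couple $c'$ with labels $c$ drawn from $\pi$ so that they differ on a small fraction of vertices. By stability and continuity, $\widehat K$ is then close to $\Phi(\theta)^c$, and $(P')^{c'}$ is close to $P^c$. For such decoders, the bounds on $\mathrm{err}$ thus apply to the learned scores on an open set of models.

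**Remark 14 (Continuity is needed).** Let $\Phi(\theta)_{ab}=P_{ab}+\kappa\,\mathbb 1[a\text{ and }b\text{ are twins}]$. This map respects refinements, and $P$ can be read off from it entrywise. It is also positive semidefinite, by diagonal dominance after merging twins. It fails only to be continuous, so no stable method can learn it.

## 5 Discussion

We have shown that the Krein inner product of Davison and Austern cannot be replaced by a better subsampling scheme. Among stable methods whose signature is fixed in advance, their signature is within one coordinate of optimal for Fisher consistency, and within two for link prediction.

The lower bounds have two limits of scope. First, our decoders see the score matrix and the model parameters. A decoder that also sees labelled edges could use them to break the symmetry in Theorem 1. Second, the bounds do not cover methods without a stable limit. By Proposition 5, a regular scheme can be of this kind only if its population risk has several minimizers for some model.

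We have not closed the gap of $(m+2)^{-2}$ for arbitrary decoders. For the ordinary inner product, the optimal error lies between $1/4$ and $1/2$. It would also be useful to attain the bound $1/(m+2)$ with a computationally cheap scheme.

## Appendix A. Proofs of results in Section 3

### A.1 Concentration

**Lemma 15.** *Let $\theta_n=(\pi^{(n)},P^{(n)})\to\theta$ in $\Theta_k$, and put $Z=\rho_n^{-1}A-(P^{(n)})^c$. Under $\mathbb P_{\theta_n}$:*

*i) $\|Z\|_1=O_p(1)$ and $\|Z\|_\square=O_p((n\rho_n)^{-1/2})$;*

*ii) $\max_{i,b}\big|n^{-1}\sum_{j:c(j)=b}Z_{ij}\big|=O_p\big((\log n/(n\rho_n))^{1/2}\big)$;*

*iii) with probability tending to one, every set of $t$ vertices spans at most $\rho_nt^2+3t\log n$ edges, for all $t$.*

*Proof.* Condition on $c$. The first bound follows from $\mathbb E|Z_{ij}|\le2$. Apart from diagonal terms of total size at most $n$, the sum of $Z$ over $S\times T$ consists of at most $n^2$ independent centred variables. Each is bounded by $2/\rho_n$ and has variance at most $4/\rho_n$. Bernstein's inequality and a union bound over the $4^n$ pairs $(S,T)$ give i). The same argument over the $nk$ pairs $(i,b)$ gives ii).

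The number $X$ of edges in a fixed set of $t$ vertices satisfies $\mathbb Ee^X\le e^{\rho_nt^2}$. So $X$ exceeds the bound in iii) with probability at most $n^{-3t}$. Finally, $\sum_{t\ge1}n^tn^{-3t}\to0$. ∎

### A.2 Proof of Proposition 5

Let $\theta_n\to\theta$, $K^*=\Phi(\theta)$ and $d=d_++d_-$. The risk $\mathcal I_\theta[K]$ is jointly continuous, and it is coercive in $K$ locally uniformly in $\theta$. Hence the matrices $\Phi(\theta_n)$ are bounded and their limit points minimize $\mathcal I_\theta$. By uniqueness, $\Phi(\theta_n)\to K^*$. It remains to prove that $\|\widehat K-(K^*)^c\|_1=o_p(1)$.

*Step 1: Averaging over the edges.* Put
$$L_{ab}(y)=F^1_{ab}(\theta)\ell(y,1)+F^0_{ab}(\theta)\ell(y,0),\qquad \mathcal J_n(\omega)=n^{-2}\sum_{i,j}L_{c(i)c(j)}\big(B(\omega_i,\omega_j)\big).$$
We may replace $P$ by $P^{(n)}$ in (2). This gives $\mathcal R_n=(1+o_p(1))(\mathcal J_n+\Delta_n)$ uniformly in $\omega$, where
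$$\Delta_n(\omega)=n^{-2}\sum_{i,j}Z_{ij}\,h_{c(i)c(j)}\big(B(\omega_i,\omega_j)\big)+O(\xi_n^2/n),$$
$$h_{ab}(y)=\frac{F^1_{ab}(\theta)\ell(y,1)}{P^{(n)}_{ab}}-\frac{\rho_nF^0_{ab}(\theta)\ell(y,0)}{1-\rho_nP^{(n)}_{ab}}.$$
The functions $h_{ab}$ are uniformly Lipschitz, and they are $O(\xi_n^2)$ on the relevant range.

Round each coordinate of each $\omega_i$ to a grid of mesh $\xi_n^{-2}$. This changes each score by $O(\xi_n^{-1})$. The vertices then fall into $O(\xi_n^{3d})$ classes, according to their label and rounded vector. Summing over pairs of classes and using Lemma 15 gives
$$\sup_\omega|\Delta_n|=O\big(\xi_n^{-1}\|Z\|_1+\xi_n^{6d+2}\|Z\|_\square+\xi_n^2/n\big)=o_p(1).$$
For large $n$, the matrix $(K^*)^c$ is realized by feasible vectors. Comparing $\widehat\omega$ with these vectors yields
$$\mathcal J_n(\widehat\omega)\le\mathcal I_\theta[K^*]+o_p(1).\tag{3}$$

*Step 2: Averaging over the blocks.* As in Davison and Austern (2023), let $\bar K$ be the $k\times k$ matrix of block averages of $\widehat K$. It has signature at most $(d_+,d_-)$. With $\Gamma_{ab}(y,z)=L_{ab}(y)-L_{ab}(z)-L'_{ab}(z)(y-z)\ge0$, we have
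$$\mathcal J_n(\widehat\omega)=(1+o_p(1))\,\mathcal I_\theta[\bar K]+n^{-2}\sum_{i,j}\Gamma_{c(i)c(j)}\big(\widehat K_{ij},\bar K_{c(i)c(j)}\big).$$
Since $\mathcal I_\theta[\bar K]\ge\mathcal I_\theta[K^*]$, (3) shows that the last term is $o_p(1)$ and that $\mathcal I_\theta[\bar K]\to\mathcal I_\theta[K^*]$ in probability. Coercivity and uniqueness give $\bar K\to K^*$ in probability.

For $z$ in a bounded set, $\Gamma_{ab}(y,z)$ is at least a constant times $\min(|y-z|^2,|y-z|)$, because $L''_{ab}$ is positive and continuous. Hence $\|\widehat K-\bar K^c\|_1=o_p(1)$. ∎

### A.3 A pilot estimate

The next lemma does not assume that the blocks are separated.

**Lemma 16.** *There is an estimator $(\widehat\theta,\widehat c)$ with the following property. For every admissible $\Phi$ and every $\theta_n\to\theta$ in $\Theta_k$, we have $\|\Phi(\widehat\theta)^{\widehat c}-\Phi(\theta)^c\|_\infty\to0$ in $\mathbb P_{\theta_n}$-probability.*

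*Proof.* Let $Y=A/\rho_n$ and $\epsilon_n=(\log n/(n\rho_n))^{1/4}$. Consider a surjection $c':[n]\to[k']$ with $k'\le\kappa$, and a symmetric $k'\times k'$ matrix $P'$ with entries in $\{1/n,\dots,1-1/n\}$. Call $(c',P')$ a *fit* if
$$\|Y-(P')^{c'}\|_\square\le\epsilon_n,\qquad \max_{i,b}\Big|\frac1n\sum_{j:c'(j)=b}\big(Y_{ij}-P'_{c'(i)b}\big)\Big|\le\epsilon_n.\tag{4}$$
Its *margin* is the smallest of its block proportions and of the numbers $P'_{ab}$ and $1-P'_{ab}$. Let $(\widehat c,\widehat P)$ be a fit of largest margin, with an arbitrary default if no fit exists. Let $\widehat\theta$ consist of the block proportions of $\widehat c$ and the matrix $\widehat P$.

By Lemma 15 and Chebyshev's inequality, the following hold with probability tending to one:

- the true labels, together with $P^{(n)}$ rounded to the grid, form a fit;
- the true block proportions are within $n^{-1/4}$ of $\pi^{(n)}$;
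- the conclusion of Lemma 15 iii) holds.

Take any sequence of outcomes with these properties. It suffices to show that every subsequence has a further subsequence along which the error tends to zero.

The margin of $\widehat\theta$ is bounded below, since the truth gives a fit. We may therefore assume that $\widehat\theta\to\theta'=(\pi',P')$ in some $\Theta_{k'}$. We may also assume that the empirical law of $(c(i),\widehat c(i))$ tends to a coupling $\gamma$ of $\pi$ and $\pi'$. The first condition in (4) gives $\|P^c-(P')^{\widehat c}\|_\square\to0$. Hence
$$P_{ab}=P'_{a'b'}\quad\text{whenever }\gamma_{aa'}\gamma_{bb'}>0.$$
Every block of either model occurs in the support of $\gamma$. So for $(a,a')$ and $(b,b')$ in that support, $a,b$ are twins if and only if $a',b'$ are twins. Consequently $\theta$ and $\theta'$ refine a common model $\theta^0=(\pi^0,P^0)$ whose rows are distinct, via maps $g$ and $g'$ with $g(a)=g'(a')$ on the support of $\gamma$.

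Put $z=g\circ c$, $z'=g'\circ\widehat c$ and $T=\{i:z(i)\ne z'(i)\}$. Then $|T|=o(n)$. The second condition in (4) gives, uniformly in $i$ and $b$,
$$\frac1n\sum_{j:z(j)=b}Y_{ij}=\pi^0_bP^0_{z(i)b}+o(1),\qquad \frac1n\sum_{j:z'(j)=b}Y_{ij}=\pi^0_bP^0_{z'(i)b}+o(1).$$
For $i\in T$, the right sides differ by at least a constant $\delta>0$ for some $b$. The left sides differ by at most $n^{-1}\sum_{j\in T}Y_{ij}$. So $T$ spans at least $\delta n\rho_n|T|/2$ edges. By Lemma 15 iii), $T$ is empty for large $n$.

Admissibility now gives, in $\|\cdot\|_\infty$,
$$\Phi(\widehat\theta)^{\widehat c}=\Phi(\theta')^{\widehat c}+o(1)=\Phi(\theta^0)^z+o(1)=\Phi(\theta)^c+o(1).\qquad∎$$

### A.4 Proof of Theorem 7

That c) implies a) is immediate.

*a) implies b).* The matrix of block averages of $\widehat K$ converges to $\Phi(\theta)$, which gives the bound on the signature.

Suppose $\theta'$ refines $\theta$ via $g$. If $(c,\mathcal G_n)$ has law $\mathbb P_{\theta'}$, then $(g\circ c,\mathcal G_n)$ has law $\mathbb P_\theta$. So $\widehat K$ approaches both $\Phi(\theta')^c$ and $(\Phi(\theta)^g)^c$. All blocks have positive mass, and hence $\Phi(\theta')=\Phi(\theta)^g$.

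Suppose $\Phi$ is discontinuous at $\theta$. For fixed $n$, the law of $(c,\mathcal G_n)$ is continuous in the parameters. We can therefore choose $\theta_n\to\theta$ so that $\Phi(\theta_n)$ stays away from $\Phi(\theta)$, while the laws of $(c,\mathcal G_n)$ under $\theta_n$ and $\theta$ are within $1/n$ in total variation. Under $\mathbb P_{\theta_n}$, the scores then approach both $\Phi(\theta_n)^c$ and $\Phi(\theta)^c$, a contradiction.

*b) implies c).* Put $\widetilde K=\Phi(\widehat\theta)^{\widehat c}$ and $\widetilde P=\widehat P^{\widehat c}$. Sample each unordered pair independently with probability $\min(1,w_{ij}/n^2)$, where
$$w_{ij}=\frac{A_{ij}\,\sigma(\widetilde K_{ij})}{\rho_n\widetilde P_{ij}}+\frac{(1-A_{ij})\,\sigma(-\widetilde K_{ij})}{1-\rho_n\widetilde P_{ij}}.$$
Apply Lemma 16 to $\Phi$ and to the admissible map $\theta\mapsto P$. Since $\max w_{ij}=O_p(1/\rho_n)=o_p(n^2)$, the scheme is regular, with $F^1=\sigma(\Phi)$ and $F^0=\sigma(-\Phi)$ entrywise.

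The function $y\mapsto\sigma(z)\ell(y,1)+\sigma(-z)\ell(y,0)$ is uniquely minimized at $y=z$. So $\Phi(\theta)$ is the unique minimizer of $\mathcal I_\theta$, and Proposition 5 applies. ∎

## Appendix B. Proof of Theorem 9

By Theorem 7, we need only consider admissible maps. The *degree* of a continuous map $H:S^{k-1}\to\mathbb R^k\setminus\{0\}$ means that of $H/|H|$, and it is invariant under homotopy. We use four standard facts.

- If $H(-z)=-H(z)$ for all $z$, then $H$ has odd degree. This is Borsuk's theorem (Hatcher, 2002, Proposition 2B.6).
- A continuous injection of an open subset of $\mathbb R^N$ into $\mathbb R^N$ has open image. This is invariance of domain (Hatcher, 2002, Theorem 2B.3).
- The degree of a smooth self-map of a sphere has the parity of the number of preimages of any regular value (Guillemin and Pollack, 1974, Chapters 2–3).
- If $(z,u)\mapsto f(z,u)\in\mathbb R^N$ is a smooth submersion, then $0$ is a regular value of $f(\cdot,u)$ for almost every $u$ (Guillemin and Pollack, 1974, Chapter 2).

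### B.1 Consequences of link consistency

**Lemma 17.** *Let $K=\Phi(\pi,P)$. Let $\gamma$ be a coupling of $\pi$ with itself such that $K_{ab}=K_{a'b'}$ whenever $\gamma_{aa'}\gamma_{bb'}>0$. Then*
$$\mathrm{err}(\Phi,\theta)\ge\frac12\sum_{a,a',b,b'}\gamma_{aa'}\gamma_{bb'}|P_{ab}-P_{a'b'}|.$$
*In particular, a link consistent $\Phi$ has the following two properties.*

*(F1) It is separating.*

*(F2) Every permutation of the blocks that preserves $\pi$ and $K$ also preserves $P$.*

*Proof.* Draw the pairs $(c(i),c'(i))$ independently from $\gamma$. Both labellings have the correct law, and $K^c=K^{c'}$. By the triangle inequality, the errors of a decoder under the two labellings sum to at least $\|P^c-P^{c'}\|_1$. Taking expectations gives the bound.

For (F2), use the coupling induced by the permutation. For (F1), suppose rows $a$ and $b$ of $K$ agree. Start from the diagonal coupling, and move a small mass from $(a,a)$ and $(b,b)$ to $(a,b)$ and $(b,a)$. The bound then forces $P_{ax}=P_{bx}$ for every $x$. ∎

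### B.2 The two ways of splitting a block

Let $\Phi$ be admissible and link consistent. Write $\tau$ for the transposition of blocks 1 and 2, and $v=e_1-e_2$. For $2\le k\le\kappa$, let $\Sigma_k^\pm$ be the set of $\tau$-invariant models in $\Theta_k$ with $\pm(P_{11}-P_{12})>0$.

For such a model, $K=\Phi(\theta)$ is $\tau$-invariant. So $Kv=\beta(\theta)v$, where $\beta(\theta)=K_{11}-K_{12}$. By (F1), $\beta(\theta)\neq0$. Each set $\Sigma_k^\pm$ is convex, so $\beta$ has a constant sign $\varepsilon_k^\pm$ on it.

**Lemma 18.** *We have $\varepsilon_k^+=-\varepsilon_k^-$ for $2\le k\le\kappa-1$. If $\kappa\ge4$, this also holds for $k=\kappa$.*

*Proof.* First let $k\le\kappa-1$. For $z\in S^{k-1}$, define
$$E(z)=\tfrac12(zv^\top+vz^\top)-\tfrac14(z^\top v)vv^\top,\qquad P(z)=\tfrac12J+\tfrac18E(z).$$
The entries of $P(z)$ lie in $[\frac14,\frac34]$. Since $E(z)v=z\ne0$, blocks 1 and 2 are not twins. By (F1),
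$$G_\pi(z)=\Phi(\pi,P(z))\,v$$
maps $S^{k-1}$ into $\mathbb R^k\setminus\{0\}$. Varying $\pi$ gives a homotopy, so the degree of $G_\pi$ does not depend on $\pi$.

*Step 1: The degree is odd.* Let $g:[k+1]\to[k]$ be the identity on $[k]$, with $g(k+1)=2$. Let $u$ be uniform on $[k+1]$, and let $\pi$ be its image under $g$. For a symmetric matrix $M$ of size $k+1$, set
$$\delta(M)=(M_{11}-M_{22},\ M_{13}-M_{23},\ \dots,\ M_{1,k+1}-M_{2,k+1})\in\mathbb R^k.$$
Then $\delta(M^\tau)=-\delta(M)$, and $\delta(M)=0$ exactly when $M^\tau=M$. For a symmetric $M$ of size $k$, we have $\delta(M^g)=LMv$, where $L$ is the invertible linear map
$$Lz=(z_1+z_2,\ z_3,\ \dots,\ z_k,\ z_2).$$

Put
$$Q_0(z)=P(z)^g,\qquad Q_1(z)=\tfrac12J+\tfrac12\big(Q_0(z)-Q_0(z)^\tau\big),\qquad Q_t=(1-t)Q_0+tQ_1.$$
For $t\in[0,1]$, the matrix $Q_t(z)$ has entries in $[\frac14,\frac34]$ and satisfies $\delta(Q_t(z))=Lz/8\ne0$. By (F2), the map
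$$H_t(z)=\delta\big(\Phi(u,Q_t(z))\big)$$
never vanishes. Admissibility gives $H_0=LG_\pi$. Since $E$ is linear, $Q_1(-z)=Q_1(z)^\tau$, and so $H_1(-z)=-H_1(z)$. By Borsuk's theorem $H_1$ has odd degree. Hence so do $H_0$ and $G_\pi$.

*Step 2: Equal signs would make the degree even.* Now take $\pi$ uniform on $[k]$, and write $G=G_\pi$. Let $\iota$ be the linear map that fixes $v$ and negates $v^\perp$; it is minus the permutation matrix of $\tau$. We have $E(\iota z)=E(z)^\tau$, and $M^\tau v=\iota Mv$ for any $M$. Therefore $G\circ\iota=\iota\circ G$.

The fixed points of $\iota$ on the sphere are $\pm z_0$, where $z_0=v/\sqrt2$. The model $(\pi,P(\pm z_0))$ lies in $\Sigma_k^\pm$, so $G(\pm z_0)$ is a positive multiple of $\varepsilon_k^\pm v$.

Suppose $\varepsilon_k^+=\varepsilon_k^-$. Replacing $G$ by $-G$ if needed, we may assume that both values are positive multiples of $v$. This property and the degree are unchanged by small perturbations that commute with $\iota$. We make two such perturbations.

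First, approximate $G$ by a smooth map $\widetilde G$ and replace it by $(\widetilde G+\iota\widetilde G\iota)/2$. Second, write $x_\perp$ for the projection of $x$ on $v^\perp$, and add $Uz_\perp$ to $G(z)$, where $U$ is a small linear map of $v^\perp$. The map $(z,U)\mapsto G(z)_\perp+Uz_\perp$ is a submersion for $z\ne\pm z_0$. So we can choose $U$ such that, for the perturbed map, $0$ is a regular value of $G_\perp$ away from $\pm z_0$.

The point $-z_0$ is now a regular value of $G/|G|$. Its preimage is invariant under $\iota$ and contains neither fixed point, so it has even size. This contradicts Step 1.

*Step 3: The case $k=\kappa\ge4$.* Take a model in $\Sigma_{\kappa-1}^\pm$ and split its third block into twins. The result lies in $\Sigma_\kappa^\pm$ and has the same value of $\beta$. Hence $\varepsilon_\kappa^\pm=\varepsilon_{\kappa-1}^\pm$. ∎

### B.3 Completing the proof

*Part a).* Take $\kappa$ equal blocks, with $P=qJ+(p-q)I$ and $p\ne q$. By symmetry the limit is $\alpha J+\beta I$, and separation forces $\beta\ne0$. The eigenvalue $\beta$ has multiplicity at least $\kappa-1$.

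Conversely, let $\bar P_x=\sum_a\pi_aP_{ax}$, and define
$$K_{ab}=\sum_x\pi_x(P_{ax}-\bar P_x)(P_{bx}-\bar P_x).$$
This map is admissible and positive semidefinite. Its rank is at most $\kappa-1$, since $K\pi=0$. It is separating, since $K_{aa}+K_{bb}-2K_{ab}=\sum_x\pi_x(P_{ax}-P_{bx})^2$. Use $K$ or $-K$.

*Part b).* Let $\Phi$ be link consistent. We show by induction on $k\le\kappa$ that $\Phi(\theta)$ has at least $k-1$ negative eigenvalues for some $\theta\in\Theta_k$. The case $k=1$ is trivial.

Given such a model with $k-1$ blocks, split one block into equal twins, labelled 1 and 2. Call the result $(\pi,P)$. Its limit has $v$ in its kernel and has at least $k-2$ negative eigenvalues. It is therefore negative definite on some subspace $V\subseteq v^\perp$ of dimension $k-2$.

For small $t\ne0$, the model $(\pi,P+tvv^\top)$ lies in $\Sigma_k^+$ or $\Sigma_k^-$, according to the sign of $t$. By continuity, its limit is still negative definite on $V$. By Lemma 18, we can choose the sign of $t$ so that $v$ is an eigenvector with negative eigenvalue. The limit is then negative definite on $V\oplus\mathbb Rv$, which completes the induction.

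Hence $d_-\ge\kappa-1$. Applying this to $-\Phi$ gives $d_+\ge\kappa-1$.

Conversely, take $\Phi(\theta)=P-(\pi^\top P\pi)J$. It is admissible, and adding back the edge density recovers $P$. Since $\pi^\top\Phi(\theta)\pi=0$, the matrix is neither positive definite nor negative definite. Its signature is thus at most $(\kappa-1,\kappa-1)$.

*Part c).* Fix any $\pi$ on $[\kappa]$. By invariance of domain, the image of $P\mapsto\Phi(\pi,P)$ is open in the space of symmetric matrices. The model $(\pi,pJ)$ refines a one-block model, so its limit is a multiple $tJ$. By injectivity, $t\ne0$ for some $p$. The image then contains $tJ\pm\epsilon I$ for small $\epsilon>0$. If $t>0$, this forces $d_+\ge\kappa$ and $d_-\ge\kappa-1$. If $t<0$, the roles are exchanged.

Conversely, $P$ has a positive diagonal, so its signature is at most $(\kappa,\kappa-1)$. Use $\Phi(\theta)=P$ or $\Phi(\theta)=-P$. ∎

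### B.4 Three blocks

Let $\kappa=3$. Lemma 18 with $k=2$ shows that link consistency requires $d_-\ge1$.

For the converse, put $D_{ab}=\max_x|P_{ax}-P_{bx}|$. Let $\mu=\min_{a\ne b}D_{ab}$ on $\Theta_3$, and $\mu=0$ on $\Theta_1$ and $\Theta_2$. The map $K=P+4J+3\mu I$ is admissible.

On $\Theta_1$ and $\Theta_2$, it clearly has at most one negative eigenvalue. On $\Theta_3$, take $a\ne b$ with $D_{ab}=\mu$, and put $w=e_a-e_b$. Then $w^\top Kw\ge4\mu$, $|e_a^\top Kw|\le4\mu$ and $K_{aa}\ge4$. Since $\mu\le1$, the matrix $K$ is positive semidefinite on the span of $w$ and $e_a$. So it again has at most one negative eigenvalue.

If $\mu=0$, subtracting 4 recovers $P$. If $\mu>0$, the rows of $K$ are distinct. Indeed, suppose rows $a$ and $b$ agreed, and let $x$ be the third block. Then $P_{aa}=P_{bb}=P_{ab}-3\mu$ and $P_{ax}=P_{bx}$. This gives $D_{ab}=3\mu$ and $D_{ax}=D_{bx}\ge3\mu/2$, contradicting the definition of $\mu$. Once every block is occupied, a decoder can therefore recover $P^c$: it subtracts 4 from each entry of $K^c$, and a further $3\mu$ when the two vertices have identical rows. ∎

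## Appendix C. Proofs of Theorems 1 and 11

### C.1 Lower bounds

For monotone links, take $s=m+2$ equal blocks, with probability $p$ within blocks and $q>p$ between blocks. By symmetry the limit is $\alpha J+\beta I$. The eigenvalue $\beta$ has multiplicity at least $m+1$, so $\beta\ge0$. Any nondecreasing $h$ then has $h(\alpha+\beta)\ge h(\alpha)$, and its error is
$$\frac1s|h(\alpha+\beta)-p|+\Big(1-\frac1s\Big)|h(\alpha)-q|\ge\frac{q-p}s.$$
Letting $p\to0$ and $q\to1$ gives $\mathcal E^\uparrow(m,\kappa)\ge1/(m+2)$.

For arbitrary decoders, arrange $rs^2$ equal blocks in $r$ grids of size $s\times s$, where $r\ge1$ and $s\ge2$ are now arbitrary. Fix $p,q\in(0,1)$. For $t\in[0,1]$, define $\theta_t$ by the following table.

| Position of the two blocks | Entry of $P$ |
|---|---|
| Same cell | $(1-t)p+tq$ |
| Same grid and row, different columns | $p$ |
| Same grid and column, different rows | $q$ |
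| Same grid, different rows and columns | $(1-t)q+tp$ |
| Different grids | $1/2$ |

**Lemma 19.** *Suppose $r(s-1)>m$ and $rs^2\le\kappa$. Let $\Phi$ be admissible, with at most $m$ negative eigenvalues at every model. Then for some $t$, the matrix $\Phi(\theta_t)$ is invariant under transposing all the grids, and*
$$\mathrm{err}(\Phi,\theta_t)\ge\frac{s-1}{rs^2}\,|p-q|.$$

*Proof.* The model is invariant under permuting the grids, and under permuting the rows or columns of any grid. So $\Phi(\theta_t)$ is constant on each of the five cases in the table. Let $f(t)$ be its value in the second case minus its value in the third. The function $f$ is continuous.

At $t=0$, blocks in a common row are twins. So $\theta_0$ refines a model with one block per row. The limit of that model has a value $x$ on the diagonal, a value $y$ for distinct rows of one grid, and a constant value across grids. Every vector that sums to zero on each grid is an eigenvector with eigenvalue $x-y$. These vectors form a space of dimension $r(s-1)>m$, so $x\ge y$. By admissibility, $f(0)=x-y\ge0$.

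At $t=1$, blocks in a common column are twins, and the same argument gives $f(1)\le0$. Hence $f(t)=0$ for some $t$, which is the claimed invariance.

Transposition changes $P$ by $|p-q|$ on a set of pairs of mass $2(s-1)/(rs^2)$. Lemma 17 now gives the bound. ∎

Theorem 1 is the case $m=0$, $r=1$, $s=2$. The two lower bounds on $\mathcal E(m,\kappa)$ follow by taking $(r,s)=(1,m+2)$ and $(r,s)=(m+1,2)$, and letting $|p-q|\to1$.

### C.2 Upper bound

**Lemma 20.** *For every $m$, $\kappa$ and $\eta>0$, there is an admissible map $N$ such that, for every $\theta\in\Theta$:*

*i) $\sum_{a,b}\pi_a\pi_b\mathbb 1[N_{ab}\ne0]\le\frac1{m+2}+\eta$;*

*ii) the matrix $\Phi(\theta)=P+2\kappa^5(J+N)$ has at most $m$ negative eigenvalues.*

Given the lemma, let $h(y)$ be $y-2\kappa^5$ clipped to $[0,1]$. Then $h(\Phi(\theta)_{ab})=P_{ab}$ whenever $N_{ab}=0$. By Theorem 7, $\mathcal E\le\mathcal E^\uparrow\le1/(m+2)+\eta$. Letting $\eta\to0$ completes the proof of Theorem 11.

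*Proof of Lemma 20.* Let $\theta\in\Theta_k$ and $D_{ab}=\max_x|P_{ax}-P_{bx}|$. For $r\in[0,1]$, let $\mathcal C_r$ be the partition of $[k]$ into the connected components of the graph $\{(a,b):D_{ab}\le r\}$. We call the members of these partitions *clusters*. Any two clusters are nested or disjoint, and $[k]$ is a cluster.

Choose a continuous $\psi:[0,\infty)\to[0,1]$ that equals 1 up to $\frac1{m+2}$ and vanishes from $\frac1{m+2}+\eta$ onwards. Define
$$N(\theta)=\int_0^1\sum_{S\in\mathcal C_r}\psi(\pi(S))\,\mathbf 1_S\mathbf 1_S^\top\,dr.$$

*Step 1: Admissibility and part i).* A refinement via $g$ replaces $D$ by $D^g$ and each cluster by its preimage. So $N$ respects refinements. If $r$ is not one of the finitely many values $D_{ab}$, then $\mathcal C_r$ is locally constant in $\theta$. Continuity follows by dominated convergence.

For fixed $a$, the set $\{b:N_{ab}\ne0\}$ lies in a union of nested clusters, each of mass less than $\frac1{m+2}+\eta$. This proves i).

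*Step 2: Bounding $P$ by cluster sums.* For $x\in\mathbb R^k$, write $x(S)=\sum_{a\in S}x_a$ and $Q_r(x)=\sum_{S\in\mathcal C_r}x(S)^2$. We claim that
$$|x^\top Px|\le2\kappa^3\int_0^1Q_r(x)\,dr.\tag{5}$$

Take a minimum spanning tree for $D$, rooted at a block $o$. Let $T_a$ consist of $a$ and its descendants. For $a\ne o$ with parent $a^-$, put $u_a=e_a-e_{a^-}$ and $l_a=D_{aa^-}$. Put $u_o=e_o$ and $l_o=1$. Then $x=\sum_ax(T_a)u_a$.

The entries of $Pu_a$ are at most $l_a$ in absolute value, so $|u_a^\top Pu_b|\le2\min(l_a,l_b)\le2\sqrt{l_al_b}$. Hence
$$|x^\top Px|\le2\Big(\sum_a\sqrt{l_a}\,|x(T_a)|\Big)^2\le2\kappa\sum_al_a\,x(T_a)^2.$$
By minimality of the tree, every pair with exactly one end in $T_a$ has distance at least $l_a$. So for $r<l_a$, the set $T_a$ is a union of members of $\mathcal C_r$, which gives $x(T_a)^2\le\kappa Q_r(x)$. Integrating over $r\in[0,l_a)$ and summing over $a$ proves (5).

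*Step 3: Controlling the large clusters with $m$ constraints.* Call a cluster *heavy* if its mass exceeds $\frac1{m+2}$, and *light* otherwise. The heavy clusters form a tree under inclusion, with root $[k]$. Its leaves are disjoint, so there are at most $m+1$ of them.

At each internal node of this tree, mark all children but one. The number of marked nodes is the number of leaves minus one. So the subspace
$$V=\{x\in\mathbb R^k:x(S)=0\text{ for every marked }S\}$$
has codimension at most $m$. Put
$$L_r(x)=x([k])^2+\sum_{T\in\mathcal C_r,\ T\text{ light}}x(T)^2.$$
We claim that $x(S)^2\le\kappa L_r(x)$ for all $x\in V$ and $S\in\mathcal C_r$. This is clear if $S$ is light.

If $S$ is heavy, follow the path $S=S_0\subset\dots\subset S_j$ up the tree, stopping at the first node that is marked or is the root. Let $\mathcal M$ be the collection of siblings of $S_0,\dots,S_{j-1}$. These siblings are marked, and they are disjoint subsets of $S_j\setminus S$. Let $R$ be what remains of $S_j$ after removing $S$ and the members of $\mathcal M$. Then
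$$x(S)=x(S_j)-x(R),\qquad x(S_j)\in\{0,\ x([k])\}.$$

We check that $R$ is a union of light members of $\mathcal C_r$. Let $T\in\mathcal C_r$ meet $R$. It is disjoint from $S$, so it contains no $S_i$. Thus $T\subseteq S_{i+1}\setminus S_i$ for some $i<j$. If $T$ were heavy, it would lie in a sibling of $S_i$ and would miss $R$. So $T$ is light, and it contains no member of $\mathcal M$. It also lies in no member of $\mathcal M$, since it meets $R$. Therefore $T\subseteq R$.

So $x(S)$ is a signed sum of at most $\kappa$ of the quantities whose squares make up $L_r(x)$. The claim follows by the Cauchy–Schwarz inequality.

*Step 4: Conclusion.* For $x\in V$, Step 3 gives $Q_r(x)\le\kappa^2L_r(x)$. Since $\psi(\pi(T))=1$ for light $T$, (5) yields
$$|x^\top Px|\le2\kappa^5\int_0^1L_r(x)\,dr\le2\kappa^5\,x^\top(J+N)x.$$
So $\Phi(\theta)$ is positive semidefinite on a subspace of codimension at most $m$. This proves ii). ∎
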